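# The Value of n Samples in Symmetric Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer and a seller draw their values independently from the same distribution, which has finite mean. The best worst-case fraction of the optimal welfare that a fixed price can secure is known to be $3/4$ given one sample from the distribution, and $\frac{2+\sqrt2}{4}$ given the distribution itself. We determine how quickly samples close this gap. As $n\to\infty$, the optimal ratio among all randomized fixed-price mechanisms with $n$ samples is
$$\frac{2+\sqrt2}{4}-\Big(\frac14+o(1)\Big)\,n\,(\sqrt2-1)^{n+1}.$$
For mechanisms that post an order statistic of the samples, the smallest gap is $(0.839\ldots+o(1))^n$, so asymptotically they need about five times as many samples. They are strictly suboptimal already for $n=2$.

## 1 Introduction

In symmetric bilateral trade, a seller with value $S$ holds an item that a buyer values at $B$, where $S$ and $B$ are independent draws from one distribution $F$. Dominant-strategy incentives, individual rationality and strong budget balance essentially restrict the designer to posting a price $p$, with trade when $S\le p\le B$ [HR87]. A price is judged by the expected value of the item's final owner, relative to $\mathbb E\max\{S,B\}$.

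Kang, Pernice and Vondrák [KPV22] analyzed two extremes of the designer's information. Posting one sample from $F$ guarantees a ratio of $3/4$. Posting the mean of $F$ guarantees $R:=(2+\sqrt2)/4\approx0.8536$, and full knowledge of $F$ guarantees no more. We ask how much of the constant $R$ must be given up when the designer has only $n$ samples.

Estimating the mean is not an option, since an arbitrarily rare value can carry most of it. Estimating a quantile suggests a polynomial loss. The true loss is exponentially small, and we determine it up to a factor of $1+o(1)$.

### 1.1 Prior Work

Besides [KPV22], the closest papers are [LRW23] and [CW23]. Liu, Ren and Wang [LRW23] proved that no randomized mechanism beats $3/4$ with one sample. Cai and Wu [CW23] introduced *order statistic mechanisms*, which post the $i$-th highest sample for an independently drawn index $i$. They characterized the ratios of these mechanisms by an optimization problem, solved it numerically for up to ten samples, and bounded the number of samples needed to approach the best quantile mechanism. Lemma 1 below follows their idea of working in quantile space. To our knowledge, no exponential rate was known, nor any upper bound below $R$ for unrestricted mechanisms with $n\ge2$ samples.

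Bolić, Cesari and Colomboni [BCC23] learn prices online in a symmetric model. They measure additive regret against the best price for each $F$, and the optimal per-round rates for that objective are polynomial. For non-identical known distributions, the optimal fixed-price ratio has recently been determined; see [LSD+26].

There is also a link to optimal stopping. For atomless $F$, the welfare of a price $p$ equals the reward of a gambler who faces two draws from $F$ and keeps the first if it exceeds $p$. Accordingly, $1/R$ is the two-draw prophet constant of Hill and Kertz [HK82]. Sample bounds for the i.i.d. prophet inequality, such as those in [RWW20, CCES24], target the long-horizon constant and are polynomial in the accuracy.

### 1.2 Our Results

Let $R_n$ be the optimal worst-case welfare ratio of a randomized fixed-price mechanism with $n$ samples in the symmetric model. Let $R_n^{\rm os}$ be the optimum among order statistic mechanisms.

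1. As $n\to\infty$, we have $R-R_n=(\frac14+o(1))\,n(\sqrt2-1)^{n+1}$ (Theorem 10). Thus $\Theta(\log(1/\varepsilon))$ samples are necessary and sufficient for ratio $R-\varepsilon$, and no finite number attains $R$.
2. As $n\to\infty$, we have $R-R_n^{\rm os}=e^{-(I+o(1))n}$ for an explicit constant $I=0.1751\ldots$ (Theorem 3). The optimal exponent $\ln(1+\sqrt2)=0.8813\ldots$ is $5.03\ldots$ times larger.
3. Order statistics, which are optimal for one sample, are not optimal for two (Proposition 4).

| Samples | Order statistic mechanisms | All fixed-price mechanisms |
|---|---|---|
| $1$ | $3/4$ [KPV22] | $3/4$ [KPV22, LRW23] |
| $2$ | $(2\sqrt3-1)/3$ (numerically in [CW23]) | strictly larger † |
| $n\to\infty$ | $R-(0.839\ldots+o(1))^n$ † | $R-(\frac14+o(1))\,n(\sqrt2-1)^{n+1}$ † |

*Table 1: Optimal welfare ratios in the symmetric model. Entries marked † are new.*

## 2 Model

**Mechanisms.** The distribution $F$ is supported on $[0,\infty)$ and has finite positive mean. A mechanism maps $n$ independent samples from $F$, together with its own randomness, to a price $p$. The values $S,B\sim F$ are independent of each other and of $p$. Define
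$$\mathsf W=\mathbb E[S+(B-S)\mathbf 1_{S\le p\le B}],\qquad \mathsf{OPT}=\mathbb E\max\{S,B\}.$$
The ratio of the mechanism is $\inf_F\mathsf W/\mathsf{OPT}$. Our guarantees hold for all $F$, and our impossibility results use only atomless $F$.

**Constants.** Put $\rho=\sqrt2-1$, $\alpha=1-\rho$ and $\sigma=\alpha/2$. Then
$$2R\alpha=1,\qquad \sigma=2-2R=R\alpha^2,\qquad \alpha\sigma=\rho^2,\qquad 2-\alpha^2=4\rho .$$
Since $(z-\sigma)/z^2$ increases on $(0,\alpha]$,
$$(z-\sigma)_+\le 2\rho z^2\le\big(R-\tfrac1{40}\big)z^2\qquad\text{for }0\le z\le\tfrac12. \tag{1}$$

**Levels.** Let $h(x)=1-F(x)$. To break ties, we give each draw an independent uniform tag in $[0,1]$ and compare draws lexicographically. A price that is a sample keeps its tag, and any other price gets tag $1$. The *level* of a draw or price is the probability that a fresh draw is higher. Draws have uniformly distributed levels, and higher prices have smaller levels. A price $p$ has level $h(p)$ if its tag is $1$ or if $F$ is atomless.

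If $s$ is the level of the $i$-th highest of $N$ draws, with $i\ge N/20$, then Chebyshev's inequality gives
$$\mathbb E(z-s)_+\le z\,\mathbb P[\mathrm{Bin}(N,z)\ge N/20]\le 1600z^2/N\qquad\text{for }z\le\tfrac1{40}. \tag{2}$$

**Welfare.** All of our proofs use the following formula.

**Lemma 1.** *Let $s$ be the level of the posted price, let $\Delta$ be real, and put $d=\sigma+2\Delta-\mathbb Es$. Then*
$$\mathsf W-(R-\Delta)\mathsf{OPT}\ge\int_0^\infty\Gamma(h(x))\,\mathrm dx,$$
*with equality for atomless $F$, where*
$$\Gamma(z)=(R-\Delta)z^2+zd-\mathbb E(z-s)_+. \tag{3}$$
*Equivalently,*
$$\Gamma(z)=R(z-\alpha)^2+\Delta(2-z^2)-(1-z)d-\mathbb E(s-z)_+. \tag{4}$$

*Proof.* Count only the trades in which the buyer's level is below $s$ and the seller's is above $s$. The omitted trades have nonnegative gains, and have probability zero if $F$ is atomless. Given $s$, and with $z=h(x)$, the final owner's value then exceeds $x$ with probability
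$$z+\min\{z,s\}(1-\max\{z,s\})=2z-zs-(z-s)_+.$$
Subtracting $(R-\Delta)\,\mathbb P[\max\{S,B\}>x]=(R-\Delta)(2z-z^2)$ gives (3). Substituting $(z-s)_+=z-s+(s-z)_+$ gives (4). ∎

The next lemma uses the standard device of adding a very rare, very large value, as in the tight example of [KPV22].

**Lemma 2.** *If a mechanism has ratio at least $R-\Delta$ on atomless distributions, then $d\ge0$ for every atomless $F$.*

*Proof.* Mix $F$ with weight $\varepsilon$ of $U[H,H+1]$. This changes the law of the price by at most $n\varepsilon$ in total variation. Welfare is at most $\mathbb E[S+B\mathbf 1_{S\le p}]$, so under the mixture
$$\mathsf W\le(\varepsilon H+O(1))\,(2-\mathbb E_Fs+(n+1)\varepsilon),\qquad \mathsf{OPT}\ge(2\varepsilon-\varepsilon^2)H.$$
Letting $H\to\infty$ and then $\varepsilon\to0$ gives $2(R-\Delta)\le2-\mathbb E_Fs$. ∎

## 3 Main Results

Section 3.1 treats order statistic mechanisms. Section 3.2 bounds the ratio of every mechanism, and Section 3.3 constructs a mechanism that meets this bound asymptotically.

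The hard distributions put mass $\rho$ near zero and mass $\alpha$ near a single positive value. On these, Lemmas 1 and 2 demand both that $\mathbb Es\approx\sigma$ and that $s$ almost never exceed $\alpha$. In other words, the price must almost never fall among the near-zero values.

### 3.1 Order Statistic Mechanisms

Let $\mathrm{KL}(\cdot\|\cdot)$ denote binary relative entropy, and put $I=\mathrm{KL}(\sigma\|\alpha)=0.1751\ldots$

**Theorem 3.** *As $n\to\infty$, we have $R-R^{\rm os}_n=e^{-(I+o(1))n}$.*

*Proof.* Let $N=n+1$ and $V_z=\mathrm{Bin}(N,z)/N$. Comparing with one extra uniform variable shows that the level $s_i$ of the $i$-th highest sample satisfies
$$\mathbb Es_i=i/N,\qquad \mathbb E(s_i-z)_+=\mathbb E(i/N-V_z)_+.$$

For the guarantee, round $\sigma N$ randomly to an adjacent integer $i$, with $\mathbb Ei=\sigma N$, and take $\Delta=0$. Then $d=0$ and $\mathbb E(s-z)_+=\mathbb E(\sigma-V_z)_+$. For large $n$ there are three ranges of $z$.

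- If $z\le1/2$, then (2) and $\mathbb E|s-\sigma|\to0$ give $\mathbb E(z-s)_+\le(z-\sigma)_++o(1)z^2$. So $\Gamma(z)\ge0$ by (1) and (3).
- If $1/2<z\le\alpha-1/n$, then $\Gamma(z)\ge R/n^2-\mathbb P[V_{1/2}\le\sigma]\ge0$ by (4).
- If $z>\alpha-1/n$, then $\Gamma(z)\ge-\mathbb P[V_{\alpha-1/n}\le\sigma]\ge-O(e^{-In})$ by the Chernoff bound.

The set $\{x:h(x)>1/2\}$ has length at most $2\,\mathsf{OPT}$, so the ratio is at least $R-O(e^{-In})$.

Conversely, suppose an order statistic mechanism has ratio $R-\Delta$. The law of $s$ does not depend on $F$. Letting $h\to\alpha\mathbf 1_{[0,1)}$ in $L^1$ through atomless distributions gives
$$0\le\Gamma(\alpha)=4\rho\Delta-\rho d-\mathbb E(s-\alpha)_+.$$
With Lemma 2 this yields $0\le d\le4\Delta$, so $\mathbb Es\ge\sigma-2\Delta$. Jensen's inequality now gives $4\rho\Delta\ge\mathbb E(\sigma-2\Delta-V_\alpha)_+$. Hence either $\Delta>1/N$, or
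$$4\rho\Delta\ge N^{-1}\,\mathbb P[V_\alpha\le\sigma-3/N]=e^{-(I+o(1))n}$$
by Stirling's formula. ∎

The magnitudes of the samples, and not just their order, are useful as soon as there are two.

**Proposition 4.** $R_2>R_2^{\rm os}=(2\sqrt3-1)/3$.

The improved mechanism occasionally halves the larger sample when the two are far apart. This is in the spirit of the randomized markdowns that Fu, Immorlica, Lucier and Strack [FILS15] use for revenue. The proof is in Appendix A.

### 3.2 A Bound for All Mechanisms

Suppose exactly one sample is far larger than the rest. It may be a rare outlier, which the mechanism must ignore. It may instead be the only representative of the upper mass $\alpha$, in which case ignoring it is costly. These two explanations give the same conditional law of the samples.

**Theorem 5.** $R-R_n\ge\frac14n\rho^{n+1}-O(\sqrt n\,\rho^n)$.

*Proof.* Consider a mechanism with ratio at least $R-\Delta$ on atomless distributions. We may assume that $n$ is large and $0\le\Delta\le n\rho^n$. Put $\theta=\sqrt n\rho^n$ and
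$$F_0=\rho\,U[0,\theta]+\alpha\,U[1,1+\theta],\qquad F_\varepsilon=(1-\varepsilon)F_0+\varepsilon\,U[1/\theta,1/\theta+1].$$
Let $h_0=1-F_0$. Let $y$ be the expectation of $h_0(p)$ given that exactly one sample comes from the top interval. It does not depend on $\varepsilon$.

*The outlier must be ignored.* Take $\varepsilon=\theta/4$, and recall that $d\ge0$.

- On $[\theta,1]$ we have $h=\alpha+\varepsilon\rho$, so (4) gives $\Gamma(h)\le\varepsilon^2+2\Delta-(1-\varepsilon)\rho d$.
- On $[1+\theta,1/\theta+1]$ we have $h\le\varepsilon$, so (3) gives $\Gamma(h)\le\varepsilon^2+\varepsilon d$.
- The two remaining intervals contribute at most $O(\theta)$ to the integral.

Lemma 1 therefore gives
$$0\le2\Delta+O(\theta)-\big((1-\theta)(1-\varepsilon)\rho-\tfrac14\big)d.$$
Since $\rho>1/4$, we get $d=O(n\rho^n)$, and so $\mathbb Es\ge\sigma-O(n\rho^n)$.

On the other hand, $s\le\varepsilon+h_0(p)$. Condition on the number of samples in the top interval, and apply Lemma 2 to $F_0$ when there are none. This gives
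$$\mathbb Es\le\varepsilon+(1-n\varepsilon)(\sigma+2\Delta)+n\varepsilon y+O(n^2\varepsilon^2).$$
Thus $n\varepsilon(\sigma-y)\le O(n\rho^n)$, that is, $y\ge\sigma-O(n^{-1/2})$.

*Ignoring it is costly.* Now take $\varepsilon=\alpha$. Then $h=\alpha$ on $[1+\theta,1/\theta]$, and all other $x$ contribute at most $O(1)$ to the integral. Hence $\Gamma(\alpha)\ge-O(\theta)$, and since $d\ge0$,
$$4\rho\Delta\ge\mathbb E(s-\alpha)_+-O(\theta).$$
For this distribution $(s-\alpha)_+=\rho\,h_0(p)$. Exactly one sample lies in the top interval with probability $n\alpha\rho^{n-1}$. So
$$4\rho\Delta\ge n\alpha\rho^ny-O(\theta)\ge n\rho^{n+2}-O(\sqrt n\rho^n).\qquad∎$$

### 3.3 An Asymptotically Optimal Mechanism

The order statistic of Theorem 3 fails whenever fewer than about $\sigma n$ samples are large. To match Theorem 5, a mechanism must succeed as soon as *two* samples are large. We therefore use most of the samples to compute a price floor that responds to two large samples but not to one.

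A floor alone would disturb the requirement $\mathbb Es\approx\sigma$. We repair this with a constant number of fresh samples. They make $\mathbb Es$ hit a target exactly when the floor has level $\alpha$, and fall short of it quadratically otherwise. The square in (4) will pay for the shortfall. The proofs of the three lemmas in this subsection are in Appendix A.

Fix $\kappa=1/20$, $\gamma=1/100$ and $\delta=10^{-8}$.

**Lemma 6.** *There are constants $k\in\mathbb N$ and $c>0$ such that, for every target $\sigma'$ close enough to $\sigma$, there is a rule with the following properties. It takes prices $\ell\le p_0$ and $k+2$ fresh samples, and returns either $p_0$ or one of these samples. For every $F$, if $u$ and $v$ are the levels of $\ell$ and $p_0$, then the level $s$ of the output satisfies:*

(a) *$\sigma'-\mathbb Es\ge c(u-\alpha)^2$, and if $u\ge1/2$ then also $\sigma'-\mathbb Es\le\delta(u-\alpha)^2$;*

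(b) *$\mathbb E(s-z)_+\le\delta(u-z)^2+(v-z)_+$ for $z\ge1/2$;*

(c) *$\mathbb E(z-s)_+\le(z-\sigma)_++\delta z^2+(\min\{z,\kappa\}-v)_+$ for $0\le z\le\min\{u,1/2\}$.*

For large $n$, set
$$m=n-k-2,\qquad \Delta=\tfrac14n\rho^{n+1},\qquad\lambda=4\rho\Delta,\qquad\pi_n=m\alpha\rho^{m-1},$$
and define the target $\sigma_n=\sigma+2\Delta-\lambda-\sigma\pi_n$. Call the first $m$ samples $Y_1,\dots,Y_m$, and write $Y_{(i)}$ for the $i$-th highest of them. Write $X_{(2)}$ for the second highest of all $n$ samples.

**The mechanism.**

1. Let $M=\binom m2^{-1}\sum_{i<j}\min\{Y_i,Y_j\}$. Draw $U$ uniformly from $[0,1]$, and set the floor $\ell=\gamma UM$.
2. Let $p_0=\max\{\ell,Y_{(\lceil\kappa m\rceil)}\}$.
3. Run the rule of Lemma 6 on $\ell$, $p_0$ and the last $k+2$ samples, with target $\sigma_n$. Call its output $p^\circ$.
4. On the event $\mathcal E=\{X_{(2)}>n^8Y_{(2)}\}$, post $X_{(2)}/n^4$. Otherwise post $p^\circ$.

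Step 4 and the shift of the target serve to recover the exact leading constant, which splitting the samples would otherwise lose.

Fix $F$. In this subsection, and in the proofs of Lemmas 7 and 8, asymptotic notation is as $n\to\infty$ and is uniform in $F$ and $x$. We write $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z\mathbf 1_{\mathcal A}]$. Let $u,v_0,s^\circ,s$ be the levels of $\ell$, $Y_{(\lceil\kappa m\rceil)}$, $p^\circ$ and the posted price. The level of $p_0$ is then $v=\min\{u,v_0\}$.

Let $a=\inf\{x\ge0:h(x)\le1/2\}$, so that $a\le2\,\mathsf{OPT}$. We measure the distance of $F$ from the hard distributions by
$$D_1=\int_0^a(h-\alpha)^2\,\mathrm dx,\qquad D_2=\int_a^\infty h^2\,\mathrm dx.$$
Call a sample *high* if it is at least $a_0=\gamma a/20$. Let $\mathcal L$ be the event that at most one $Y_i$ is high, and put
$$\beta=\mathbb E[(u-\alpha)^2;\mathcal L^c].$$

**Lemma 7.** *The floor satisfies:*

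(a) $\mathbb E[\ell;\ell\ge a]\le2\gamma D_2$;

(b) $a\beta\le480\gamma^{-2}D_1+2\gamma D_2$;

(c) $\mathbb P[\mathcal L]\le O(\Delta)+o(\beta)$;

(d) $\mathbb P[X_{(2)}>n^3a_0]=O(\beta)$ *and* $\mathbb P[\mathcal E\cap\mathcal L^c]=o(\beta)$.

**Lemma 8.** *Let $\lambda'=\mathbb E[(s-\alpha)_+;\mathcal L]$. Then*
$$\lambda'\le\lambda+o(\beta+\Delta),\qquad \mathbb E[s-\sigma_n;\mathcal L]=\sigma\pi_n+\lambda'+o(\beta+\Delta).$$

**Theorem 9.** *As $n\to\infty$, the mechanism has ratio at least $R-(1+o(1))\Delta$.*

*Proof.* By Lemma 1, it suffices to show that $\int_0^\infty\Gamma(h)\,\mathrm dx\ge-o(\Delta)\mathsf{OPT}$.

*The mean level.* Let $d_0=\mathbb E[\sigma_n-s^\circ;\mathcal L^c]$. Apply Lemma 6(a) conditionally on the $Y_i$ and $U$. Since $u<1/2$ implies $\ell\ge a$, we get
$$c\beta\le d_0\le\delta\beta+\mathbb P[\ell\ge a].$$
By definition $d=\lambda+\sigma\pi_n+\mathbb E[\sigma_n-s]$, and $s=s^\circ$ outside $\mathcal E$. Lemmas 7(d) and 8 therefore give
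$$d=\lambda-\lambda'+d_0+o(\beta+\Delta),\qquad\text{and hence}\qquad d\ge-o(\Delta). \tag{5}$$

*The range $x<a$.* Here $z=h(x)>1/2$. Splitting according to $\mathcal L$ and $\mathcal E$, and using Lemma 6(b), gives
$$\mathbb E(s-z)_+\le\lambda'+\mathbb P[\mathcal L]\,|z-\alpha|+o(\beta)+2\delta\beta+2\delta(z-\alpha)^2+\mathbb E[(v-z)_+;\mathcal L^c].$$

To bound the last term, note that $v>z$ forces $v_0>1/2$ and $\ell<a$. By the Chernoff bound,
$$q:=\mathbb P[v_0>1/2]\le e^{-m\,\mathrm{KL}(\kappa\|1/2)}\le e^{-0.49m}.$$
Since $\rho>e^{-0.89}$, we have $n^3q^2=o(\Delta)$. On $\mathcal L^c$ we have $M\ge a_0/n^2$, so Cauchy–Schwarz over $U$ gives
$$\mathbb E_U[\,|u-\alpha|;\ell<a]\le\sqrt{D_1/(\gamma M)}\le O(n)\sqrt{D_1/a}.$$
As $v\le u$, it follows that
$$\mathbb E[(v-z)_+;\mathcal L^c]\le q|z-\alpha|+O(nq)\sqrt{D_1/a}.$$

In (4) we also have $\Delta(2-z^2)\ge\lambda-2\Delta|z-\alpha|$, and $(1-z)d\le d+o(\Delta)$ by (5). After applying Lemma 7(c), the cross terms are handled by the AM–GM inequality:
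$$O(\Delta+q)|z-\alpha|+O(nq)\sqrt{D_1/a}\le\frac{(z-\alpha)^2+D_1/a}{n}+o(\Delta).$$
When we substitute these bounds and (5) into (4), the terms $\lambda$ and $\lambda'$ cancel. Integrating gives
$$\int_0^a\Gamma(h)\,\mathrm dx\ge(R-2\delta-o(1))D_1-4\delta a\beta-a\,\mathbb P[\ell\ge a]-o(\Delta)a. \tag{6}$$

*The range $x\ge a$.* Here $z=h(x)\le1/2$, and
$$(z-s)_+\le\mathbf 1_{\ell>x}+\mathbf 1_{\ell\le x}(z-s^\circ)_++\mathbf 1_{X_{(2)}>n^4x}.$$
If $\ell\le x$ then $u\ge z$, so Lemma 6(c) applies, and its last term equals $(\min\{z,\kappa\}-v_0)_+$. This has expectation $o(1)z^2$, by (2) for $z\le1/40$ and by $\mathbb E|v_0-\kappa|\to0$ otherwise. Moreover,
$$\int_a^\infty\mathbb P[X_{(2)}>n^4x]\,\mathrm dx\le n^2\int_a^\infty h(n^4x)^2\,\mathrm dx\le D_2/n^2.$$
So (1), (3) and (5) give
$$\int_a^\infty\Gamma(h)\,\mathrm dx\ge\big(\tfrac1{40}-\delta-o(1)\big)D_2-\mathbb E(\ell-a)_+-o(\Delta)\mathsf{OPT}. \tag{7}$$

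*Conclusion.* Add (6) and (7), noting that $a\,\mathbb P[\ell\ge a]+\mathbb E(\ell-a)_+=\mathbb E[\ell;\ell\ge a]$. By Lemma 7(a,b), the sum is at least
$$\big(R-2\delta-1920\delta\gamma^{-2}-o(1)\big)D_1+\big(\tfrac1{40}-\delta-2\gamma-8\gamma\delta-o(1)\big)D_2-o(\Delta)\mathsf{OPT}.$$
The coefficients of $D_1$ and $D_2$ are positive for large $n$. ∎

Theorems 5 and 9 together give the main theorem.

**Theorem 10.** *In symmetric bilateral trade, as $n\to\infty$,*
$$R_n=\frac{2+\sqrt2}4-\Big(\frac14+o(1)\Big)\,n\,(\sqrt2-1)^{n+1}.$$

Since $R_n$ is nondecreasing, it follows that $R_n<R$ for every $n$. As $\varepsilon\to0$, the least number of samples that guarantees ratio $R-\varepsilon$ is
$$\frac{\ln(1/\varepsilon)+\ln\ln(1/\varepsilon)}{\ln(1+\sqrt2)}+O(1).$$

## 4 Concluding Remarks

To leading order, the whole cost of not knowing $F$ comes from one event: exactly one sample is large, and the designer cannot tell whether it is an outlier. Order statistics lose on a much larger event, because they cannot see the gap between small and large samples.

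The mechanism of Section 3.3 is an asymptotic construction. We have not optimized the constant $k$, and the proof makes it enormous. The exact value of $R_n$ remains open for each fixed $n\ge2$, as does the question of whether $R_n>R_n^{\rm os}$ for all such $n$.

## References

- [BCC23] N. Bolić, T. Cesari, R. Colomboni. An online learning theory of brokerage. arXiv:2310.12107.
- [CCES24] J. Correa, A. Cristi, B. Epstein, J. Soto. Sample-driven optimal stopping: from the secretary problem to the i.i.d. prophet inequality. *Math. Oper. Res.*, 2024.
- [CW23] Y. Cai, J. Wu. On the optimal fixed-price mechanism in bilateral trade. STOC 2023. arXiv:2301.05167.
- [FILS15] H. Fu, N. Immorlica, B. Lucier, P. Strack. Randomization beats second price as a prior-independent auction. EC 2015.
- [HK82] T. Hill, R. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Ann. Probab.*, 1982.
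- [HR87] K. Hagerty, W. Rogerson. Robust trading mechanisms. *J. Econom. Theory*, 1987.
- [KPV22] Z. Y. Kang, F. Pernice, J. Vondrák. Fixed-price approximations in bilateral trade. SODA 2022. arXiv:2107.14327.
- [LRW23] Z. Liu, Z. Ren, Z. Wang. Improved approximation ratios of fixed-price mechanisms in bilateral trades. STOC 2023. arXiv:2303.15711.
- [LSD+26] T. Lin, Y. Shi, K. Dong, J. Li, S. Yu, H. Zhang. The exact welfare guarantee of fixed-price bilateral trade. arXiv:2609.35888.
- [RWW20] A. Rubinstein, J. Z. Wang, S. M. Weinberg. Optimal single-choice prophet inequalities from samples. ITCS 2020. arXiv:1911.07945.

## A Omitted Proofs

### Proof of Proposition 4

Let $z_*=2-\sqrt3$, and choose $\Delta$ so that $R-\Delta=(2\sqrt3-1)/3$. Posting the larger sample has $\mathbb Es=1/3$ and $\mathbb E(z-s)_+=z^2-z^3/3$, so (3) becomes
$$\Gamma(z)=z(z-z_*)^2/3\ge0.$$
Posting the smaller sample lowers $\Gamma(z)$ by $z(1-z)(1-2z)/3$, which is positive at $z_*$. Letting $h\to z_*\mathbf 1_{[0,1)}$ in $L^1$ through atomless distributions shows that $R_2^{\rm os}=(2\sqrt3-1)/3$.

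The *halving rule* posts half the larger sample if the smaller sample is below that amount, and posts the larger sample otherwise. Count welfare as in the proof of Lemma 1, and keep $\Gamma$ as above. We claim that for some $\eta\in(0,1)$, whenever $\int\Gamma(h)\le\eta\,\mathsf{OPT}$, the halving rule beats the larger sample by at least $\eta\,\mathsf{OPT}$. Given the claim, using the halving rule with probability $\eta/2$ raises the ratio by at least $\eta^2/2$.

To prove the claim, take any sequence of distributions with $\mathsf{OPT}=1$ and $\int h(h-z_*)^2\to0$. For each $\zeta>0$, the integral of $h$ over $\{|h-z_*|>\zeta\}$ tends to zero. By monotonicity, $h\to z_*\mathbf 1_{[0,b)}$ in $L^1$, where $b=1/(2z_*-z_*^2)$. A price of level $s$ thus has welfare
$$b\,(z_*+\min\{z_*,s\}-z_*s)+o(1),$$
uniformly in $s$. With probability $1-o(1)$, samples of level below $z_*$ have value $b+o(1)$ and the others have value $o(1)$. Up to $o(1)$ errors, there are three cases.

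- If both levels are below $z_*$, the two rules agree.
- If exactly one is, halving replaces a level uniform on $[0,z_*]$ by $z_*$. This case contributes a gain of $bz_*^2(1-z_*)^2$.
- If neither is, write $1-w$ for the level of the larger sample and $1-w'$ for the level of half its value. The expected increase in level is at most $\int_0^{1-z_*}2w'(w-w')_+\,\mathrm dw\le(1-z_*)^3/6$. This case contributes a loss of at most $bz_*(1-z_*)^3/6$.

Since $z_*>1/7$, the net gain is bounded away from zero in the limit, by a constant that does not depend on the sequence. This proves the claim. ∎

### Proof of Lemma 6

In this proof only, $o(1)$ refers to $k\to\infty$. Since $\sigma$ is irrational, there are arbitrarily large $k$ for which the fractional part of $(k+1)\sigma$ lies in $(0.4,0.6)$. For such $k$, put
$$r=\lfloor(k+1)\sigma\rfloor,\qquad j=\lceil\kappa k\rceil,\qquad\omega=(k+1)\sigma'-r.$$
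For $\sigma'$ close to $\sigma$ we have $\omega\in(0.4,0.6)$, and all estimates below are uniform in such $\omega$.

Let $s_1<\dots<s_k$ be the levels of the first $k$ fresh samples, and let $K$ be the number of them above $\ell$. The rule is as follows.

- If $K<j$, return $p_0$.
- If $j\le K\le r$, return the $K$-th highest of the $k$ samples.
- If $K>r$, toss a coin built from the other two samples. Return the $r$-th highest on tails and the $(r+1)$-th highest on heads.

Write $b_i(u)=\mathbb P[\mathrm{Bin}(k+1,u)=i]$. Given $K$, the mean of $s_i$ for $i\le K$ is $iu/(K+1)$. So if heads has probability $\xi$, then $(k+1)\mathbb Es=f+\xi g$, where
$$f(u,v)=(k+1)\,v\,\mathbb P[\mathrm{Bin}(k,u)<j]+\sum_{i\ge j}\min\{i,r\}\,b_{i+1}(u),\qquad g(u)=\sum_{i>r}b_{i+1}(u).$$
With tails the output always has level at most $s_r$, so $f\le r$ whenever $v\le u$.

Both $f-r$ and $g-1$ are combinations, with coefficients $O(k)$, of binomial probabilities of at most $r+1$ successes. Since $\sigma<1/2$, they and their first two $u$-derivatives tend to zero uniformly for $u\in[1/2,1]$ and $v\in[0,1]$. The same then holds for $\xi^*-\omega$, where
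$$\xi^*(u,v)=\frac{r+\omega-f(u,v)}{g(u)}.$$
Note that $\xi^*$ is affine in $v$.

*The coin.* Let $A$ and $A'$ indicate that the two remaining samples are above $\ell$, and let $J$ indicate that the second of them is above $p_0$. Toss heads with probability
$$\xi^*(\alpha,J)+\partial_u\xi^*(\alpha,J)(A-\alpha)-(A-\alpha)(A'-\alpha).$$
This lies in $[0,1]$ for large $k$, because the last product lies in $[-0.25,0.35]$. Since $A$ is independent of $(A',J)$, the overall probability of heads is
$$\xi=\xi^*(\alpha,v)+\partial_u\xi^*(\alpha,v)(u-\alpha)-(u-\alpha)^2.$$

(a) For $u\ge1/2$, Taylor's theorem gives
$$(k+1)(\sigma'-\mathbb Es)=g\,(\xi^*-\xi)=(1+o(1))(u-\alpha)^2.$$
For $u<1/2$, the bounds $f\le r$ and $g\le1$ give
$$(k+1)(\sigma'-\mathbb Es)\ge\omega-\xi=(u-\alpha)^2+o(1),$$
and here $(u-\alpha)^2\ge(\alpha-1/2)^2$. So (a) holds for large $k$, with $c=1/(2k+2)$.

(b) If the output is not $p_0$, its level is below $u$ and is one of $s_1,\dots,s_{r+1}$. The densities of these variables at a point $y$ sum to $k\,\mathbb P[\mathrm{Bin}(k-1,y)\le r]$, which is $o(1)$ uniformly for $y\ge1/2$. Integrating $(y-z)_+$ over $y<u$ gives (b).

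(c) First let $z\le1/40$. If $K<j$, then $(z-s)_+=(\min\{z,\kappa\}-v)_+$. Otherwise $s\ge s_j$, and (2) applies.

Now let $z>1/40$.

- If $K<j$, then $s_j\ge u\ge z$, so $(z-s)_+\le(\min\{z,\kappa\}-v)_++|s_j-\kappa|$.
- If $j\le K<r$, then $s_{K+1}\ge z$, so $(z-s)_+\le\max_i(s_{i+1}-s_i)$.
- If $K\ge r$, then $(z-s)_+\le(z-\sigma)_++|s_r-\sigma|$.

The three error terms have total expectation $o(1)$, which is at most $\delta z^2$ for large $k$. ∎

### Proof of Lemma 7

(a) Let $M'$ be the average over pairs of $(\min\{Y_i,Y_j\}-a)_+$. Then $\mathbb EM'=D_2$ and $M\le a+M'$. If $\ell\ge a$, then $M\ge2a$, so $\ell\le\gamma M\le2\gamma M'$.

(b) We may assume $a>0$. By (a), the event $\ell\ge a$ contributes at most $a\,\mathbb P[\ell\ge a]\le2\gamma D_2$ to $a\beta$.

Let $t\ge1/2$ be the probability that a sample is high, and let $L\sim\mathrm{Bin}(m,t)$ count the high $Y_i$. When $L\ge2$,
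$$\mathbb E_U[(u-\alpha)^2;\ell<a]\le\frac{D_1}{\gamma M}\le\frac{D_1}{\gamma a_0}\cdot\frac{m(m-1)}{L(L-1)}\le\frac{6D_1}{\gamma a_0}\cdot\frac{(m+1)(m+2)}{(L+1)(L+2)}.$$
The last fraction has expectation at most $1/t^2\le4$. Substituting $a_0=\gamma a/20$ gives (b).

(c) With probability $1-o(1)$, at least $0.49m$ of the $Y_i$ are at least $a$. In that case $\mathcal L^c$ holds and $M\ge a/5$. If also $U\ge1/4$, then $\ell\ge a_0$, and so $u\le t$. Hence
$$\beta\ge\tfrac12(\alpha-t)_+^2. \tag{8}$$
Now $\mathbb P[\mathcal L]\le m(1-t)^{m-1}$. If $t\ge\alpha-1/m$, this is $O(n\rho^n)=O(\Delta)$. Otherwise (8) shows that it is at most $m2^{1-m}\le m^32^{2-m}\beta$.

(d) Suppose $Y_{(2)}>n^3a_0$. Then $\mathcal L^c$ holds, and $\gamma M\ge\gamma Y_{(2)}/n^2\ge2a$ for large $n$. With conditional probability at least $1/2$ we then have $\ell\ge a$, and so $u\le1/2$. Thus $\mathbb P[Y_{(2)}>n^3a_0]=O(\beta)$.

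Given the unordered set of all tagged samples, the two highest both lie among the $Y_i$ except with probability at most $2(k+2)/n$. This gives $\mathbb P[X_{(2)}>n^3a_0]=O(\beta)$. The event $\mathcal E\cap\mathcal L^c$ requires both this exception and $X_{(2)}>n^3a_0$, so its probability is $O(\beta/n)$. ∎

### Proof of Lemma 8

If $\beta>n^2\rho^n$, then $\pi_n$ and $\mathbb P[\mathcal L]$ are $o(\beta)$ by Lemma 7(c), and both claims are immediate. So assume $\beta\le n^2\rho^n$. Then $a>0$, because $a=0$ would make $\mathcal L$ empty and $u\le1/2$ surely.

*The distribution has a wide gap.* Put $x_0=a_0/n^9$, and call a sample *low* if it is at most $x_0$. By Lemma 7(c,d), with probability $1-o(1)$ the event $\mathcal L^c$ holds and $M\le Y_{(2)}\le n^3a_0$. If also $U\le n^{-12}$, then $\ell\le x_0$. Hence
$$\beta\ge\tfrac12n^{-12}(h(x_0)-\alpha)_+^2.$$
Together with (8) and $t\le h(x_0)$, this shows that $t$ and $h(x_0)$ both equal $\alpha+O(n^{-2})$. Lemma 7(d) also gives $h(n^3a_0)^2\le\mathbb P[X_{(2)}>n^3a_0]=o(1)$.

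It follows that $\mathbb P[\mathcal L]=(1+o(1))\pi_n=O(\Delta)$. On $\mathcal L$ there are at most $k+3$ high samples in total. So conditionally on $\mathcal L$, with probability $1-o(1)$, exactly one $Y_i$ is high, every sample is either high or low, and no sample exceeds $n^3a_0$. There are then two cases.

*One of the last $k+2$ samples is high.* Then $Y_{(2)}\le x_0$ and $a_0\le X_{(2)}\le n^3a_0$. So $\mathcal E$ occurs and the posted price lies in $(x_0,a_0)$. Hence $s=\alpha+o(1)$.

*All of the last $k+2$ samples are low.* Let $\mathcal A$ be the event that one $Y_i$ is high and the other $n-1$ samples are low. Its probability is $(1+o(1))n\alpha\rho^{n-1}$. Given $\mathcal A$, the event $\mathcal E$ requires the highest low sample to be among the last $k+2$, which has probability $O(1/n)$.

On $\mathcal A$, the prices $\ell$, $p_0$ and $p^\circ$ are all at most $x_0$. Therefore
$$s^\circ=h(x_0)+(1-h(x_0))\,\tilde s,$$
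where $\tilde s$ is the level of $p^\circ$ under $F$ conditioned on $[0,x_0]$. Given $\mathcal A$, $U$ and the $Y_i$, the last $k+2$ samples are independent draws from this conditional distribution. Lemma 6(a), applied to that distribution, gives $\mathbb E[\tilde s\mid\mathcal A]\le\sigma_n$.

Combining the two cases,
$$\lambda'\le n\alpha\rho^{n-1}\cdot\rho\sigma+o(\Delta)=\lambda+o(\Delta).$$
In both cases $\min\{s,\alpha\}=\alpha+o(1)$, outside an event of probability $o(\Delta)$. Since $s=\min\{s,\alpha\}+(s-\alpha)_+$ and $\alpha-\sigma=\sigma$, we conclude that
$$\mathbb E[s-\sigma_n;\mathcal L]=\sigma\pi_n+\lambda'+o(\Delta).\qquad∎$$
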